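# Parallel Concave Maximization without Lipschitzness: $\sqrt n$ Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maximizing a nonnegative concave function of $n$ variables when polynomially many oracle queries can be made in each round. Under packing constraints, polylogarithmically many rounds suffice for linear objectives and for multilinear extensions of monotone submodular functions. Chekuri and Quanrud (2019) asked whether monotone concave functions can also be optimized efficiently in parallel. We answer this question in the negative and determine the round complexity. Specifically, we give an $\alpha$-approximation algorithm with $\tilde O(1+\sqrt{\alpha n/(1-\alpha)})$ rounds, and prove that $\tilde\Omega(\sqrt{\alpha n})$ rounds are necessary, even for a smooth monotone function and a single constraint. We then extend the algorithm to arbitrary convex bodies, where it minimizes any convex function with values in $[0,1]$ to accuracy $\varepsilon$ in $\tilde O(\sqrt{n/\varepsilon})$ rounds. At constant accuracy, the worst-case parallel complexity of convex optimization, studied since Nemirovski (1994), is therefore $\tilde\Theta(\sqrt n)$.

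## 1 Introduction

This paper studies how many sequential rounds are needed to maximize a concave function given by an oracle, when the queries within a round are made in parallel. Our first setting is that of packing constraints: maximize a nonnegative, monotone, concave function $f$ over $\{x\in[0,1]^n: Ax\le \mathbf 1\}$, where $A$ is a nonnegative matrix. A typical example is dividing resources to maximize a social welfare function.

For linear $f$, the parallel algorithm of Luby and Nisan (1993) takes polylogarithmically many iterations. Chekuri and Quanrud (2019) obtain a $(1-1/e-\varepsilon)$-approximation in polylogarithmically many rounds when $f$ is the multilinear extension of a monotone submodular function. Their Remark 1.2 raises the case of non-decreasing concave functions with value and gradient oracles, for which "it is not clear that they can be solved efficiently and near optimally in the parallel setting."

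This is a special case of an older problem. Minimizing a bounded convex function over a convex body to constant accuracy takes $\Theta(n)$ sequential first-order queries in the worst case (Nemirovski and Yudin, 1983). Nemirovski (1994) asked how much parallel queries can help, and proved that $\tilde\Omega(n^{1/3})$ rounds remain necessary. To our knowledge, neither bound has been improved for general bodies at constant accuracy.

The known parallel methods smooth the objective and rely on a Lipschitz bound, which neither problem provides. Our starting point is an observation that Zhang, Deo-Campo Vuong and Luo (2024) use for online welfare maximization: concavity and monotonicity bound the gradient in the local norm of the log-barrier, however large it is in the Euclidean norm. We use this to decide how to smooth. Our results are as follows, where $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $n$ and the accuracy parameters.

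- (Section 3.1) Under packing constraints, we find an $\alpha$-approximation in $\tilde O(1+\sqrt{\alpha n/(1-\alpha)})$ rounds of value queries. The algorithm smooths $f$ in the log-barrier norm. Each round then either improves the current solution or yields a deep cutting plane, and the Gaussian width of the feasible set limits the number of such cuts.

- (Section 3.2) We prove that $\tilde\Omega(\sqrt{\alpha n})$ rounds are necessary. This holds for randomized algorithms that may query all derivatives of $f$, even at infeasible points. Thus no constant-factor approximation is possible in polylogarithmically many rounds, and our algorithm is optimal up to logarithmic factors whenever $\alpha$ is bounded away from $1$.

- (Section 4) Using a known estimate from convex geometry, we extend the upper bound to every convex body. It follows that bounded convex minimization takes $\tilde O(\sqrt{n/\varepsilon})$ rounds, and $\tilde\Theta(\sqrt n)$ rounds in the worst case for each fixed $\varepsilon\in(0,1)$.

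These results count oracle rounds and queries only. We do not bound the computation between rounds, and we do not show that the dependence on $\varepsilon$ is tight.

### 1.1 Related Work

Chekuri and Quanrud (2019) is the closest work on packing constraints; Ene, Nguyen and Vladu (2019) improve its round bound. The remark cited above also suggests that the $1-1/e-\varepsilon$ guarantee carries over to monotone concave functions. Theorem 3.3 shows that concavity and monotonicity alone do not suffice for this. Their analysis also uses that partial derivatives do not increase as $x$ grows, which holds for multilinear extensions of submodular functions but not for general concave functions.

For Lipschitz convex functions on the Euclidean ball, randomized smoothing gives $O(n^{1/4}/\varepsilon)$ rounds (Duchi, Bartlett and Wainwright, 2012). Bubeck et al. (2019) obtain $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds, and a lower bound of $\tilde\Omega(\sqrt n)$ that requires accuracy about $n^{-1/4}$. Chakrabarty et al. (2023) achieve the same upper bound for $\ell_\infty$-Lipschitz functions on the cube, matching Nemirovski's lower bound there at constant accuracy. Diakonikolas and Guzmán (2020) give lower bounds for randomized algorithms in $\ell_p$ spaces. Our results show that the simplex is polynomially harder than the cube, and that at constant accuracy no body is harder than the simplex, up to logarithmic factors.

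Several of our tools come from earlier work. Learning a smoothed function on a ball by reweighting one batch of Gaussian queries is due to Bubeck et al. (2019); see also Carmon et al. (2023). Carmon et al. (2020) study optimization with such a ball oracle. Contracting the domain toward the current iterate appears in Doikov and Nesterov (2020). Our bound on the movement of Steiner points is the argument of Bubeck et al. (2020) for chasing nested convex bodies, stated in terms of width. Our hard instance follows Nemirovski's scheme of affine pieces with staggered offsets.

Finally, gradient bounds in a barrier norm also appear in Nesterov (2011), and Zhou et al. (2020) study online learning under relative Lipschitzness. These methods, like that of Zhang et al. (2024), are sequential.

## 2 Preliminaries

**General Notation.** Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $B(y,r)$ is the closed ball with center $y$ and radius $r$, and $G\sim\mathcal N(0,I_n)$. A convex body is a compact convex set with nonempty interior. A *packing body* is a convex body $X\subseteq\mathbb R^n_+$ such that $x\in X$ and $\mathbf 0\le y\le x$ imply $y\in X$. A function is *monotone* if it is non-decreasing in every coordinate.

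**Gaussian Width and Steiner Point.** For a nonempty compact convex set $L$, let $h_L(g)=\max_{u\in L}\langle g,u\rangle$. Its width and its Steiner point are

$$\omega(L)=\Big(\mathbb E\max_{u,v\in L}\langle G,u-v\rangle^2\Big)^{1/2},\qquad s(L)=\mathbb E\big[h_L(G)\,G\big].$$

The diameter of $L$ is at most $\omega(L)$. Gaussian integration by parts gives $s(L)=\mathbb E[\nabla h_L(G)]$. Since $\nabla h_L(G)\in L$ almost surely, we have $s(L)\in L$.

We say that $X$ is in *$W$-position* if $\Pr[G\in X]\ge\frac12$ and $\omega(X)\le W$.

**Problem Setup.** The algorithm knows a convex body $X$ and has oracle access to a continuous concave function $f:X\to\mathbb R_+$. In each round it submits a batch of queries, which may depend on its randomness and on the answers from earlier rounds. A point $x\in X$ is an *$\alpha$-approximation* if $f(x)\ge\alpha\,\mathrm{OPT}$, where $\mathrm{OPT}=\max_X f$. The problem is invariant under invertible affine changes of coordinates.

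Our algorithm queries only values of $f$ at points of $X$. Our lower bound allows any *local oracle*, meaning one that gives the same answer at $x$ for two functions that agree near $x$. This includes derivatives of every order.

**Connection to Social Welfare Optimization.** Let $\psi(x)=-\sum_i\log x_i$ be the log-barrier. The argument of Zhang et al. (2024, Section 4.2.1) shows that a nonnegative, monotone, concave function satisfies

$$\|\nabla f(x)\|^2_{\nabla^{-2}\psi(x)}=\sum_{i=1}^n x_i^2[\nabla f(x)]_i^2\le\langle x,\nabla f(x)\rangle^2\le f(x)^2. \tag{1}$$

They use the outer inequality to control regret. The last inequality gives more: multiplying every coordinate by its own factor in $[\frac12,2]$ changes $f$ by at most a factor of $2$. So $f$ tolerates Gaussian noise with covariance of order $\nabla^{-2}\psi(x)/\log n$, although such noise has local norm nearly $\sqrt n$. We use this fact in the integrated form

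$$f(\theta x+(1-\theta)y)\ge\theta f(x)\qquad\text{for all }x,y\in X,\ \theta\in[0,1]. \tag{2}$$

Eq. (2) follows directly from concavity and $f(y)\ge0$, so our upper bounds need neither differentiability nor monotonicity.

## 3 Packing Constraints

### 3.1 Upper Bound: Log-Barrier Smoothing with Steiner-Point Cuts

By Eq. (2), any noise supported on $X$ is harmless. We therefore want coordinates in which $X$ holds most of a standard Gaussian and still has small width. The local norm of the log-barrier at its minimizer provides them.

**Lemma 3.1.** *Every packing body has an affine image in $W$-position with $W=12n\log(4n)$.*

*Proof.* Let $c$ minimize $\psi$ over $X$. Equivalently, $c$ maximizes the Nash social welfare $\prod_i x_i^{1/n}$. First-order optimality gives $\sum_i x_i/c_i\le n$ for all $x\in X$. Set $\lambda=\sqrt{2\log(4n)}$ and define $[Mx]_i=\lambda(2x_i/c_i-1)$. Euclidean distance after this map is $2\lambda$ times the distance in the norm $\|\cdot\|_{\nabla^2\psi(c)}$.

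Since $X$ contains the box $[\mathbf 0,c]$, its image contains $[-\lambda,\lambda]^n$. Hence $\Pr[G\notin MX]\le 2ne^{-\lambda^2/2}=\frac12$. Also, $\|Mu-Mv\|_1\le4\lambda n$ for $u,v\in X$. By Lemma C.1,

$$\omega(MX)\le4\lambda n\,\big(\mathbb E\|G\|_\infty^2\big)^{1/2}\le8\lambda n\sqrt{\log(2n)}\le12n\log(4n).\qquad\blacksquare$$

Now let $X$ be any convex body in $W$-position and fix $\alpha\in(0,1)$. We use the parameters

$$\theta=\frac{2\alpha}{1+\alpha},\qquad r=\frac{1-\theta}{\theta}=\frac{1-\alpha}{2\alpha},\qquad \kappa=2+\frac Wr,\qquad \gamma=\frac1{\sqrt\kappa},\qquad \rho=\frac r\gamma,$$

$$\eta=\frac{\alpha(1-\alpha)}{4(n+1)},\qquad \delta=\frac{\gamma\eta}{8\kappa},\qquad T=\Big\lceil2\sqrt\kappa\log\tfrac1\eta\Big\rceil+\Big\lceil4\sqrt{\kappa\log(32\kappa)}\Big\rceil .$$

Note that $W\le\kappa r=\sqrt\kappa\,\rho$. Let $Y$ be distributed as $G$ conditioned on $G\in X$, and define

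$$F(x)=\mathbb E\,f\big(\theta x+(1-\theta)Y\big),\qquad x\in X.$$

This function is concave. Eq. (2) and Jensen's inequality give

$$\theta f(x)\le F(x)\le f\big(\theta x+(1-\theta)\mathbb EY\big). \tag{3}$$

One round of queries determines $F$, up to error $\delta$, on any ball of radius $r$ (Lemma A.1). Algorithm 1 uses this to maintain a point $x$, a lower bound $v$ on $F(x)$, and a convex set $L$ of candidate maximizers.

---

**Algorithm 1** Parallel concave maximization

**Input:** a convex body $X$ in $W$-position and a ratio $\alpha\in(0,1)$.

**Initialization:** query $f$ at the centroid $x_0$ of $X$. If $f(x_0)=0$, return $x_0$. Otherwise divide $f$ by $(n+1)f(x_0)$.

**For** each target $\Lambda\in\{0,\eta,2\eta,\dots\}\cap[0,1]$, in parallel:

1. Set $x=x_0$, $v=0$ and $L=X$.
2. Repeat at most $T$ times, as long as $\Lambda-v>\eta$ and $L\ne\emptyset$:
   - Set $z=s(L)$, $y=(1-\gamma)x+\gamma z$ and $v^+=v+\frac\gamma2(\Lambda-v)$.
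   - In one round, obtain the estimate $\widehat F$ of Lemma A.1 on $X\cap B(y,r)$, with $p=\eta/(2nT)$.
   - Let $u$ maximize $\widehat\phi(w)=\widehat F((1-\gamma)x+\gamma w)$ over $w\in X\cap B(z,\rho)$.
   - (*Move*) If $\widehat\phi(u)\ge v^++\delta$, set $x\leftarrow(1-\gamma)x+\gamma u$ and $v\leftarrow v^+$.
   - (*Cut*) Otherwise set $L\leftarrow\{w\in L:\langle u-z,w-z\rangle\ge\rho^2/2\}$.
3. Record the point $\theta x+(1-\theta)\mathbb EY$.

**Output:** query $f$ at all recorded points and return the best one.

---

**Theorem 3.2.** *Let $X$ be in $W$-position. With probability at least $1-\frac1n$, Algorithm 1 returns an $\alpha$-approximation. It uses at most $T+2$ rounds and $\mathrm{poly}(n,W,\frac1\alpha,\frac1{1-\alpha})$ value queries. In particular, by Lemma 3.1, the number of rounds for any packing body is*

$$O\left(\Big(1+\sqrt{\tfrac{\alpha n\log n}{1-\alpha}}\Big)\log\tfrac{n}{\alpha(1-\alpha)}\right).$$

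We outline the analysis here and give the full proof in Appendix A. Contracting toward $x$ by the factor $\gamma$ turns a ball of radius $r$ around $y$ into a ball of radius $\rho=r/\gamma$ around $z$. If that larger ball contains a good point, we move, and the gap $\Lambda-v$ shrinks by the factor $1-\gamma/2$. This happens $\tilde O(\rho/r)$ times.

Otherwise, concavity places the maximizer in a halfspace at distance at least $\rho/2$ from $z$. Cutting then displaces the Steiner point of $L$ by at least $\rho/2$. Steiner points of nested subsets of $X$ travel a total distance of $\tilde O(W)$, so there are $\tilde O(W/\rho)$ cuts. Our choice of $\rho$ balances the two counts at $\tilde O(\sqrt{W/r})$.

It is important that this bound depends on the square root of the width. The accelerated ball method of Carmon et al. (2020) takes $\tilde O((D/r)^{2/3})$ steps on a set of diameter $D$. In the coordinates of Lemma 3.1, the diameter and the width of the simplex are both $\tilde\Theta(n)$, so that method would give only $\tilde O(n^{2/3})$ rounds for constant $\alpha$.

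### 3.2 Lower Bound

We now show that Theorem 3.2 is tight, already for one packing constraint. The hard instance is a smoothed egalitarian welfare of $m$ agents. Agent $j$ has a baseline utility proportional to $j$ and gains a large bonus from one hidden coordinate.

The oracle reveals nothing about an agent unless the query makes the hidden coordinates of all earlier agents large. Baselines grow with the total mass of the query, so fewer than half of the coordinates can be large in this sense. Scaling a query beyond the feasible region therefore does not help.

**Theorem 3.3.** *Let $X=\{x\in\mathbb R^n_+:\sum_ix_i\le1\}$. Consider a randomized algorithm that makes $R$ rounds of at most $Q$ queries each, anywhere in $\mathbb R^n_+$, to a local oracle, and then outputs $\hat x\in X$. Let $b=\lceil\log_2(n(RQ+1))\rceil$. There is a positive, monotone, concave, infinitely differentiable function $f$ on $\mathbb R^n_+$ such that, with probability at least $1-\frac1n$,*

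$$f(\hat x)\le\frac{16(R+1)^2b^2}{n}\,\mathrm{OPT}.$$

*In particular, finding an $\alpha$-approximation with probability at least $\frac23$ and polynomially many queries requires $R+1=\Omega(\sqrt{\alpha n}/\log n)$.*

*Proof.* Let $m=(R+1)b$ and $\sigma(x)=1+\sum_ix_i$. Draw $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,n\}$. Let $\xi_1,\dots,\xi_m$ be independent, each with a fixed smooth density supported on $[0,\frac12]$. For $k\le m$, define

$$f_k(x)=\mathbb E_\xi\min_{1\le j\le k}\Big\{(j+\xi_j)\,\sigma(x)+\frac n4x_{i_j}\Big\},\qquad f=f_m.$$

Each term is affine in $x$ with positive coefficients, so $f$ is positive, monotone and concave. Moreover,

$$f(x)=\sigma(x)\,\Phi\Big(\big(j+\tfrac{n x_{i_j}}{4\sigma(x)}\big)_{j\le m}\Big),$$

where $\Phi$ is the convolution of the minimum function with a smooth compactly supported density. Hence $f$ is infinitely differentiable. The point $\frac1m\sum_je_{i_j}\in X$ shows that $\mathrm{OPT}\ge\frac n{4m}$.

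Call a coordinate $i$ *light at $x$* if $x_i<2\sigma(x)/n$. At every $x\in\mathbb R^n_+$, more than half of the coordinates are light. Suppose that $i_j$ is light at $x$ for some $j\le k$. Then it is light throughout a neighborhood of $x$. In that neighborhood, for every $\xi$, term $j$ is less than $(j+1)\sigma\le(k+1)\sigma$, whereas every term with index above $k$ is at least $(k+1)\sigma$. Therefore

$$f=f_k\ \text{ near }x,\qquad\text{and}\qquad f(x)\le(k+1)\sigma(x). \tag{4}$$

Consider a simulated run in which round $t$ is answered according to $f_{tb}$, and regard the output as the only query of round $R+1$. The queries of round $t$ depend only on the algorithm's randomness and on $i_1,\dots,i_{(t-1)b}$. For each such query, the probability that none of $i_{(t-1)b+1},\dots,i_{tb}$ is light is thus at most $2^{-b}$. By a union bound, with probability at least $1-(RQ+1)2^{-b}\ge1-\frac1n$, every query has a light index in the block belonging to its round.

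On this event, Eq. (4) with $k=tb$ and induction on $t$ show that the true run on $f$ coincides with the simulated run. Applying Eq. (4) to the output, where $\sigma(\hat x)\le2$, gives

$$f(\hat x)\le2(m+1)\le4m\le\frac{16m^2}{n}\,\mathrm{OPT}.$$

Averaging over $i_1,\dots,i_m$ yields a fixed $f$ with the stated property. $\blacksquare$

Together, the two theorems say that the best ratio achievable in $R\le\sqrt n$ rounds is $(R+1)^2/n$, up to polylogarithmic factors.

## 4 General Convex Bodies

Packing constraints entered the upper bound only through Lemma 3.1. For an arbitrary body, the covariance of its uniform distribution takes the place of the inverse Hessian of the log-barrier.

### 4.1 Upper Bound in Isotropic Position

A convex body $X$ is *isotropic* if its uniform distribution has mean zero and identity covariance. Every convex body has an isotropic affine image. Write $\|g\|_X=\inf\{t>0:g\in tX\}$.

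The next lemma combines the mean-width bound of Milman (2015) with the $M$-bound of Bizeul and Klartag (2025). It does not require $X$ to be symmetric. Section 3 does not depend on it.

**Lemma 4.1** (Milman, 2015; Bizeul and Klartag, 2025). *There is a universal constant $C$ such that every isotropic convex body $X\subset\mathbb R^n$ satisfies*

$$\mathbb E\|G\|_X\cdot\mathbb E\,h_X(G)\le Cn\log^C(2n).$$

After rescaling, this puts $X$ in $W$-position with $W=\tilde O(n)$. The short calculation is in Appendix B.

**Theorem 4.2.** *For every convex body $X\subset\mathbb R^n$ and $\alpha\in(0,1)$, there is an algorithm that finds an $\alpha$-approximation for any continuous concave $f:X\to\mathbb R_+$ with probability at least $1-\frac1n$. It uses $\tilde O(1+\sqrt{\alpha n/(1-\alpha)})$ rounds and $\mathrm{poly}(n,\frac1\alpha,\frac1{1-\alpha})$ value queries. The implied constants do not depend on $X$.*

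### 4.2 Bounded Convex Minimization

We can now return to the problem of Nemirovski (1994): given a continuous convex function $g:X\to[0,1]$, find $x\in X$ with $g(x)\le\min_Xg+\varepsilon$.

**Theorem 4.3.** *On every convex body, this problem can be solved with probability at least $1-\frac1n$ in $\tilde O(\sqrt{n/\varepsilon})$ rounds and with $\mathrm{poly}(n,1/\varepsilon)$ value queries. On the simplex, for every fixed $\varepsilon\in(0,1)$, any algorithm that makes polynomially many queries to a local oracle and succeeds with probability at least $\frac23$ needs $\Omega(\sqrt n/\log n)$ rounds.*

*Proof.* For the upper bound we may assume $\varepsilon\le\frac12$. Apply Theorem 4.2 to $f=1-g$ with $\alpha=1-\varepsilon$. Since $\mathrm{OPT}\le1$, the additive error is at most $\varepsilon$.

For the lower bound, take $f$ and $m$ from the proof of Theorem 3.3 and set $g=1-\min\{1,4mf/n\}$. This function is convex, takes values in $[0,1]$, and has minimum $0$ on $X$. A local oracle for $g$ is a local oracle for $f$. Hence, with probability at least $1-\frac1n$, the output satisfies $f(\hat x)\le4m$ and so $g(\hat x)\ge1-16m^2/n$. Success therefore requires $(R+1)b=m\ge\sqrt{(1-\varepsilon)n}/4$. $\blacksquare$

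## 5 Conclusion

We determined, up to logarithmic factors, how many rounds are needed to maximize a nonnegative concave function to any ratio bounded away from one. The answer is the same for a single packing constraint as for the worst convex body. At constant accuracy, polynomially many parallel queries give a quadratic speedup over sequential methods, and in the worst case they give no more.

Two questions remain. First, is $\min\{\sqrt{n/\varepsilon},\,n\}$ the right number of rounds, up to logarithmic factors, when $\varepsilon$ is polynomially small? Second, our hard instance relies on the asymmetry of the simplex. For centrally symmetric bodies at constant accuracy, the worst case lies between $\tilde\Omega(n^{1/3})$ and $\tilde O(\sqrt n)$, and we do not know where.

## References

- P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint, 2025.
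- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
- D. Chakrabarty, A. Graur, H. Jiang and A. Sidford. Parallel submodular function minimization. *NeurIPS*, 2023.
- C. Chekuri and K. Quanrud. Submodular function maximization in parallel via the multilinear relaxation. *SODA*, 2019. arXiv:1807.08678.
- J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research*, 2020.
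- N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM Journal on Optimization*, 2020.
- J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.
- A. Ene, H. L. Nguyen and A. Vladu. Submodular maximization with matroid and packing constraints in parallel. *STOC*, 2019.
- M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.
- E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *International Mathematics Research Notices*, 2015.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Barrier subgradient method. *Mathematical Programming*, 2011.
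- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.
- M. Zhang, R. Deo-Campo Vuong and H. Luo. No-regret learning for fair multi-agent social welfare optimization. arXiv preprint, 2024.
- Y. Zhou, V. S. Portella, M. Schmidt and N. J. A. Harvey. Regret bounds without Lipschitz continuity: online learning with relative-Lipschitz losses. *NeurIPS*, 2020.

## A Omitted Details in Section 3

Throughout this appendix, $X$ is in $W$-position and the parameters are those of Section 3.1.

By Lemma C.3, $\mathrm{OPT}\le(n+1)f(x_0)$. If $f(x_0)=0$, then $f$ vanishes on $X$ and the algorithm is correct. Otherwise, after the normalization in Algorithm 1,

$$0\le f\le1\qquad\text{and}\qquad\mathrm{OPT}\ge\frac1{n+1}. \tag{5}$$

### A.1 Estimating the Smoothed Function on a Ball

**Lemma A.1.** *Let $y\in X$ and $p\in(0,1)$. One round of $O(\delta^{-2}(n\log\frac9\delta+\log\frac1p))$ value queries in $X$ yields a function $\widehat F$, taking finitely many values, such that with probability at least $1-p$,*

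$$|\widehat F(x)-F(x)|\le\delta\qquad\text{for all }x\in X\cap B(y,r).$$

*Proof.* Extend $f$ by zero outside $X$, so that points outside $X$ need not be queried. Let $\varphi_n$ be the standard Gaussian density and $p_X=\Pr[G\in X]\ge\frac12$. The density of $Y$ is $\pi=\varphi_n\mathbb 1_X/p_X$.

For $x=y+rh\in X$, the identity $\theta r=1-\theta$ gives $\theta x+(1-\theta)Y=\theta y+(1-\theta)(Y+h)$. Hence

$$F(y+rh)=\int f\big(\theta y+(1-\theta)q\big)\,\pi(q-h)\,dq. \tag{6}$$

We first show that $F$ is $\frac2r$-Lipschitz on $X$. Fix a vector $a\ne0$ and a line $\ell$ parallel to $a$, and let $q_\perp$ be the point where $\ell$ meets $a^\perp$. Since $\pi$ is log-concave, its superlevel sets on $\ell$ are intervals. An interval and its shift by $a$ have symmetric difference of length at most $2\|a\|$. Integrating over the levels gives

$$\int_\ell|\pi(q)-\pi(q-a)|\,dq\le2\|a\|\sup_\ell\pi\le\frac{4\|a\|}{\sqrt{2\pi}}\,\varphi_{n-1}(q_\perp).$$

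Integrating over $q_\perp$ bounds the $L^1$ distance between $\pi$ and its shift by $2\|a\|$. The Lipschitz bound now follows from Eq. (5) and Eq. (6).

Next, for $x=y+rh\in X$ with $\|h\|\le1$, define

$$Z_x=\frac1{p_X}\,f\big(\theta y+(1-\theta)G\big)\,\mathbb 1\{G-h\in X\}\,e^{\langle h,G\rangle-\|h\|^2/2}.$$

By Eq. (6), $\mathbb EZ_x=F(x)$. Also, $\mathbb EZ_x^2\le4\,\mathbb Ee^{2\langle h,G\rangle-\|h\|^2}=4e^{\|h\|^2}\le4e$. The point at which $f$ is evaluated does not depend on $x$, so one query provides a sample of $Z_x$ for every $x$.

Let $\mathcal N$ be a maximal $\frac{\delta r}4$-separated subset of $X\cap B(y,r)$. Comparing volumes gives $|\mathcal N|\le(1+8/\delta)^n\le(9/\delta)^n$. By Chebyshev's inequality, an average of $O(\delta^{-2})$ independent samples of $Z_x$ is within $\delta/2$ of $F(x)$ with probability at least $\frac34$. By Hoeffding's inequality and a union bound, the medians of $O(\log(|\mathcal N|/p))$ such averages are within $\delta/2$ of $F$ on all of $\mathcal N$ with probability at least $1-p$.

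Define $\widehat F(x)$ to be the median at a point of $\mathcal N$ nearest to $x$. By the Lipschitz bound, this adds an error of at most $\delta/2$. $\blacksquare$

### A.2 Validity of the Cuts

**Lemma A.2.** *Consider an iteration of Algorithm 1 in which $F(x)\ge v$ and the conclusion of Lemma A.1 holds. Let $x^\star\in X$ satisfy $F(x^\star)\ge\Lambda$. If the iteration makes a cut, then $\langle u-z,x^\star-z\rangle\ge\rho^2/2$.*

*Proof.* Let $\phi(w)=F((1-\gamma)x+\gamma w)$, a concave function on $X$. Since $\gamma\rho=r$, we have $|\widehat\phi-\phi|\le\delta$ on $X\cap B(z,\rho)$. Because the iteration makes a cut, $\phi(u)<v^++2\delta$.

On the other hand, concavity and $\Lambda-v>\eta$ give

$$\phi(x^\star)\ge(1-\gamma)v+\gamma\Lambda=v^++\frac\gamma2(\Lambda-v)>v^++\frac{\gamma\eta}2=v^++4\kappa\delta.$$

Thus $\phi(x^\star)-\phi(u)>2\kappa\delta$. Set $u'=u+(x^\star-u)/\kappa\in X$. By concavity, $\phi(u')>\phi(u)+2\delta$. If $u'$ were in $B(z,\rho)$, this would imply $\widehat\phi(u')>\widehat\phi(u)$, contrary to the choice of $u$. Since $\|x^\star-u\|\le W$, we obtain

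$$\rho^2<\|u'-z\|^2\le\|u-z\|^2+\frac2\kappa\langle u-z,x^\star-u\rangle+\frac{W^2}{\kappa^2}.$$

Therefore

$$\begin{aligned}\langle u-z,x^\star-z\rangle&=\|u-z\|^2+\langle u-z,x^\star-u\rangle\\&>\|u-z\|^2+\frac\kappa2\big(\rho^2-\|u-z\|^2\big)-\frac{W^2}{2\kappa}\\&\ge\rho^2-\frac{W^2}{2\kappa}&&(\kappa\ge2\text{ and }\|u-z\|\le\rho)\\&\ge\frac{\rho^2}2.&&(W\le\sqrt\kappa\,\rho)\qquad\blacksquare\end{aligned}$$

### A.3 Proof of Theorem 3.2

The algorithm uses one round for initialization, at most $T$ rounds for the parallel loops, and one round for the output. There are at most $2/\eta$ targets, so Lemma A.1 is invoked at most $2T/\eta$ times. This gives the stated bounds on rounds and queries. Each invocation uses fresh samples, so all estimates are accurate with probability at least $1-\frac1n$. We assume this event from now on.

Let $x^\star$ maximize $f$ over $X$, and consider the run whose target satisfies

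$$\theta\,\mathrm{OPT}-\eta<\Lambda\le\theta\,\mathrm{OPT}.$$

By Eq. (3), $F(x^\star)\ge\Lambda$. We claim that $F(x)\ge v$ and $x^\star\in L$ throughout this run. Both hold initially. After a move, the new point has $F$-value at least $\widehat\phi(u)-\delta\ge v^+$. A cut keeps $x^\star$ by Lemma A.2. In particular, $L$ never becomes empty.

We next count the cuts. After a cut, the new Steiner point $z'$ belongs to the new set $L$. Hence

$$\frac{\rho^2}2\le\langle u-z,z'-z\rangle\le\rho\,\|z'-z\|,$$

so $\|z'-z\|\ge\rho/2$. If the run makes $k\ge1$ cuts, Lemma C.2 gives

$$\frac{k\rho}2\le2W\sqrt{\log(2k)}\le2\rho\sqrt{\kappa\log(2k)}.$$

Using $\log(2k)\le k$ shows first that $k\le16\kappa$. Substituting this back gives $k\le4\sqrt{\kappa\log(32\kappa)}$.

It follows that a run lasting $T$ iterations makes at least $2\sqrt\kappa\log\frac1\eta$ moves. The gap $\Lambda-v$ starts at no more than $1$, and each move multiplies it by $1-\gamma/2\le e^{-1/(2\sqrt\kappa)}$. Such a run therefore ends with $\Lambda-v\le\eta$. A shorter run also ends with $\Lambda-v\le\eta$, because $L\ne\emptyset$.

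By Eq. (3), the point recorded by this run has $f$-value at least

$$F(x)\ge v\ge\Lambda-\eta>\theta\,\mathrm{OPT}-2\eta.$$

Finally, $\theta-\alpha=\frac{\alpha(1-\alpha)}{1+\alpha}\ge\frac{\alpha(1-\alpha)}2$, so Eq. (5) gives $(\theta-\alpha)\mathrm{OPT}\ge2\eta$. The recorded point is an $\alpha$-approximation, and the output is at least as good. $\blacksquare$

## B Omitted Details in Section 4

*Proof of Theorem 4.2.* By affine invariance, assume that $X$ is isotropic. Let $a=\mathbb E\|G\|_X$ and $X'=2aX$. Markov's inequality gives $\Pr[G\in X']\ge\frac12$.

Let $D$ be the diameter of $X'$, and let $H(g)=h_{X'}(g)+h_{X'}(-g)=\max_{u,v\in X'}\langle g,u-v\rangle$. The function $H$ is $D$-Lipschitz. Considering two points at distance $D$ shows that $\mathbb EH(G)\ge D\sqrt{2/\pi}$. The Gaussian Poincaré inequality bounds the variance of a $D$-Lipschitz function of $G$ by $D^2$, so

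$$\omega(X')^2=\mathbb EH(G)^2\le(\mathbb EH(G))^2+D^2\le\Big(1+\frac\pi2\Big)(\mathbb EH(G))^2.$$

By Lemma 4.1,

$$\omega(X')\le2\,\mathbb EH(G)=8a\,\mathbb Eh_X(G)\le8Cn\log^C(2n).$$

Thus $X'$ is in $W$-position with $W=8Cn\log^C(2n)$, and Theorem 3.2 applies. $\blacksquare$

## C Auxiliary Lemmas

**Lemma C.1.** *If $g_1,\dots,g_k$ are standard normal variables, not necessarily independent, then $\mathbb E\max_jg_j^2\le4\log(2k)$.*

*Proof.* By Jensen's inequality, $\exp\big(\frac14\mathbb E\max_jg_j^2\big)\le\sum_j\mathbb Ee^{g_j^2/4}=\sqrt2\,k$. $\blacksquare$

**Lemma C.2** (after Bubeck et al., 2020). *Let $L_0\supseteq L_1\supseteq\dots\supseteq L_k$ be nonempty compact convex sets, with $k\ge1$. Then*

$$\sum_{j=1}^k\|s(L_{j-1})-s(L_j)\|\le2\,\omega(L_0)\sqrt{\log(2k)}.$$

*Proof.* Choose unit vectors $a_j$ with $\langle a_j,s(L_{j-1})-s(L_j)\rangle=\|s(L_{j-1})-s(L_j)\|$. Let $\Delta_j=h_{L_{j-1}}(G)-h_{L_j}(G)\ge0$. Since $L_k$ is a nonempty subset of $L_0$,

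$$\sum_{j=1}^k\Delta_j=h_{L_0}(G)-h_{L_k}(G)\le\max_{u,v\in L_0}\langle G,u-v\rangle.$$

By the definition of the Steiner point, the total movement equals

$$\sum_{j=1}^k\mathbb E\big[\langle a_j,G\rangle\Delta_j\big]\le\mathbb E\Big[\max_j|\langle a_j,G\rangle|\cdot\max_{u,v\in L_0}\langle G,u-v\rangle\Big].$$

The Cauchy–Schwarz inequality and Lemma C.1 complete the proof. $\blacksquare$

**Lemma C.3.** *If $x_0$ is the centroid of a convex body $X\subset\mathbb R^n$ and $f:X\to\mathbb R_+$ is concave, then $f(x)\le(n+1)f(x_0)$ for all $x\in X$.*

*Proof.* A classical theorem of Minkowski and Radon states that $-(X-x_0)\subseteq n(X-x_0)$; see Schneider (2014). Hence $x'=x_0-(x-x_0)/n$ belongs to $X$. Since $x_0=\frac1{n+1}x+\frac n{n+1}x'$, Eq. (2) gives $f(x_0)\ge f(x)/(n+1)$. $\blacksquare$
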